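# SEMIDEFINITE REPRESENTATIONS OF SIZE $n\,d^{1/4+o(1)}$ FOR TRACES OF TOTALLY POSITIVE LAURENT POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a Laurent polynomial with nonnegative coefficients and exponents in $[-d,d]$. A construction of Baes represents $\operatorname{tr}p(X)$, for positive definite $n\times n$ matrices $X$, by linear matrix inequalities of total dimension $\mathcal O(nd\log d)$. We give an exact representation of total dimension $\mathcal O(nd^{1/4}\log^3 d)$, with no condition on the magnitudes of the coefficients or of the eigenvalues. The exponent $1/4$ is optimal for every fixed $n$. For $n\ge d$, the whole bound is optimal up to its logarithmic factor among orthogonally equivariant representations. Both lower bounds hold for generic coefficients.

**Key words.** Semidefinite optimization, trace function, positive semidefinite rank.

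**AMS subject classifications.** 90C22, 52A20, 14P10.

## 1. Introduction

A convex function can be handed to a semidefinite optimization solver once its epigraph is described by linear matrix inequalities (LMIs). Many such descriptions are collected in [3], but it is rarely known how small they can be made. We study this question for the trace functions considered by Baes [2].

We write $\mathbf S^n$ for the real symmetric $n\times n$ matrices and $\mathbf S^n_+$ for the positive semidefinite ones. All constants hidden in $\mathcal O(\cdot)$ are absolute.

**DEFINITION 1.1.** *A* representation of size $m$ *of a function $f:\mathbf S^n\to\mathbf R\cup\{+\infty\}$ is an affine map $\mathcal A$ with values in $\mathbf S^m$ such that*
$$f(X)\le\tau\iff \mathcal A(X,\tau,u)\succeq0\ \text{ for some vector }u.$$
*It is* equivariant *(compare [8]) if there is a continuous homomorphism $\varrho:SO(n)\to O(m)$ such that the affine space $\mathcal M$ of all triples $(X,\tau,\mathcal A(X,\tau,u))$ is invariant under the maps*
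$$(X,\tau,M)\mapsto\big(UXU^T,\ \tau,\ \varrho(U)M\varrho(U)^T\big),\qquad U\in SO(n).$$

A list of LMIs is read as one block-diagonal LMI, so its size is the sum of their dimensions.

## 2. Semidefinite representability of Laurent traces

Following [2], we call $p(x)=\sum_jc_jx^j$ *totally positive* if the sum runs over finitely many integers and all $c_j\ge0$. We set
$$f_p(X):=\operatorname{tr}p(X)\qquad(X\in\mathbf S^n_+),$$
where $p(0)$ is the possibly infinite limit from the right. Outside $\mathbf S^n_+$ we set $f_p=+\infty$.

Baes represents $\operatorname{tr}X^j$ by $\mathcal O(\log|j|)$ LMIs of dimension $2n$ and treats $p$ term by term. For exponents in $[-d,d]$, this gives an equivariant representation of size $\mathcal O(nd\log d)$. Sagnol [15] showed how to pass from a representation of a scalar function to one of its trace. Applied to the chain $u_j^2\le u_{j-1}u_{j+1}$, this gives size $\mathcal O(nd)$.

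Later work treats rational powers [7] and bounds the dimension of the individual blocks [1, 16]. We know of no published bound on the total size that is sublinear in $d$ for general $p$. In the other direction, the algebraic degree method of [6] gives lower bounds of order $\sqrt{\log d}$ for fixed $n$.

We prove the following two statements.

**THEOREM 2.1.** *Let $d,\ell\ge2$. Let $p$ be totally positive, with all its exponents among $\ell$ consecutive integers of $[-d,d]$. For every $n$, the function $f_p$ has an equivariant representation of size*
$$\mathcal O\big(n(\log d+\ell^{1/4}\log^3\ell)\big).$$

**THEOREM 2.2.** *Let $p$ be totally positive with $\ell\ge2$ nonzero coefficients, and suppose that they are algebraically independent over $\mathbf Q$.*

*(a) If LMIs of dimensions $m_1,m_2,\dots$ represent $f_p$, then $\sum_i m_i(m_i+1)/2\ge2\sqrt\ell-3$. In particular, every representation has size at least $2\ell^{1/4}-2$.*

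*(b) If $n\ge9$, every equivariant representation has size at least $\frac12\,n\min(n,\ell)^{1/4}$.*

Taking $\ell=2d+1$, we see that for fixed $n$ the smallest size is $d^{1/4+o(1)}$, both in the worst case and for almost all coefficients. Part (a) also shows that blocks of dimension $2n$, as used in [2], cannot achieve this size. Our constants are large, so Theorem 2.1 is an asymptotic result. We do not determine the optimal logarithmic factor, nor the joint dependence on $n$ and $d$ without equivariance.

Our tool is the positive semidefinite rank [5]. A *kernel* is a real function of $(x,y)\in(0,\infty)^2$. We write $\operatorname{rk}K\le m$ if $K(x,y)=\operatorname{tr}(A(x)B(y))$ for some maps $A,B$ into $\mathbf S^m_+$. The *rank* of a kernel always refers to this notion. The *slack* of $p$ is the kernel
$$S_p(x,y):=p(x)-p(y)-p'(y)(x-y).$$
The next lemma combines the factorization principle of [11, 18] with the idea of [15].

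**LEMMA 2.1.** *If $p$ is totally positive and $\operatorname{rk}S_p\le m$, then $f_p$ has an equivariant representation of size at most $(m+1)n+1$.*

*Proof.* The case of affine $p$ is trivial. Otherwise $1,x,p(x)$ are linearly independent. Linear combinations of three matrices $A(x)$ then give $A_0,A_1,A_2\in\mathbf S^m$ with
$$\operatorname{tr}\big((A_0+xA_1+\tau A_2)B(y)\big)=\tau-p(y)-p'(y)(x-y)$$
for all $x,\tau\in\mathbf R$ and $y>0$. Let $A_3,A_4,\dots$ be a basis of the orthogonal complement of all the $B(y)$. Consider the equivariant system
$$X\succeq0,\qquad\operatorname{tr}Y\le\tau,\qquad A_0\otimes I_n+A_1\otimes X+A_2\otimes Y+\sum_{i\ge3}A_i\otimes U_i\succeq0,$$
with auxiliary variables $Y,U_i\in\mathbf S^n$.

Suppose the system holds, and let $v$ be a unit eigenvector of $X$ with eigenvalue $\lambda$. Pairing with $B(y)\otimes vv^T$ gives $v^TYv\ge p(y)+p'(y)(\lambda-y)$. Letting $y\downarrow\lambda$ gives $v^TYv\ge p(\lambda)$. Hence $f_p(X)\le\tau$.

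Conversely, $A(x)=A_0+xA_1+p(x)A_2+\sum_{i\geq3} u_i(x)A_i$ for some functions $u_i$. If $X\succ0$ and $f_p(X)\le\tau$, then $Y=p(X)$ and $U_i=u_i(X)$ solve the system.

If $p(0)<\infty$, singular $X$ must be covered too. We may restrict the factorization at the outset to the sum of the ranges of the $B(y)$. Some finite sum of the $B(y)$ is then positive definite, so $A(x)$ stays bounded as $x\downarrow0$. Any limit point serves as $A(0)$. ∎

We write
$$K\le_mK'\quad\text{if}\quad\operatorname{rk}(K'-K)\le m,$$
and call $m$ the *cost* of this inequality. Throughout,
$$t:=x/y,\qquad E_k:=t^k+t^{-k},\qquad Q_k:=E_k-2,\qquad\sigma_k(w):=w^k-1-k(w-1).$$

**LEMMA 2.2.** *Let $w=t^s$, with $s$ real.*

*(a) The rank is subadditive, submultiplicative, and unchanged by exchanging $x$ and $y$. If $u,v\ge0$, then $\operatorname{rk}u(x)v(y)\le1$.*

*(b) A sum of squares of linear combinations of $k$ fixed kernels $u_i(x)v_i(y)$ has rank at most $k$. A Laurent polynomial in $w$ with exponents in $[-k,k]$ that is nonnegative for all positive arguments has rank at most $2k+1$. In both cases, the coefficients may depend on $x$ alone or on $y$ alone.*

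*(c) If $u(x),v(y)\in\mathbf R^{r^2}$ have Euclidean norms at most $\alpha(x),\beta(y)$, then $\langle u(x),v(y)\rangle\le_{2r+2}\alpha(x)\beta(y)$.*

*(d) For integers $k\ge1$, $\operatorname{rk}\sigma_k(w)\le2\lceil\log_2k\rceil$.*

*Proof.* (a) Use direct sums and tensor products of the factors.

(b) If the Gram matrix is $G(y)\succeq0$, take $A_{ij}=u_iu_j$ and $B_{ij}=G_{ij}v_iv_j$. A Laurent polynomial that is nonnegative on $(0,\infty)$ is a sum of squares of combinations of the powers $w^{i/2}$, $|i|\le k$.

(c) By scaling, assume $\alpha=\beta=1$. Then
$$2-2\langle u,v\rangle=\|u-v\|^2+(1-\|u\|^2)+(1-\|v\|^2).$$
View $u,v$ as $r\times r$ matrices. Since $u-v=(I_r\ \ {-v})\binom{u}{I_r}$, the first term has rank at most $2r$.

(d) We have $\sigma_1=0$, $\sigma_{2k}=2\sigma_k+(w^k-1)^2$ and $\sigma_{2k-1}=2\sigma_k+w(w^{k-1}-1)^2$. ∎

Part (c) is the known small lift of the Euclidean ball [17], recently studied in [13]. Part (d) is Baes's recursion.

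By (a), any nonnegative combination of given inequalities costs at most the sum of their costs. Multiplying an inequality by a kernel of rank $k$ multiplies its cost by at most $k$. We use these rules without further mention.

From now on, $r\ge2$ is a power of two, and
$$q:=r^2,\qquad N:=r^4,\qquad\kappa:=\log_2q.$$
We fix a nonzero polynomial $g(x)=\sum_{j=0}^Nc_jx^j$ with $c_j\ge0$, and put
$$R:=g(x)/g(y).$$
Section 3 bounds $R$ at low cost, but with a very large constant. Section 4 removes this constant and deduces an exact factorization of the slack.

## 3. A rough bound on $R$

For a function $h$ on $\mathbf R$, write $h_x:=h(\log x)$ and
$$[h]:=e^{h_x-h_y}+e^{h_y-h_x}.$$
This kernel does not change if we negate $h$ or add a constant to it. Also, $[0]\le_2[h]$.

**LEMMA 3.1.** *If $H$ is the maximum, the minimum or the average of $h$ and $k$, then $[H]\le_6[h]+[k]$. If $|h-k|\le c$, then $[h]\le_4e^{2c}[k]$.*

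*Proof.* For $H=\max(h,k)$, the kernel $e^{h_x-h_y}+e^{k_x-k_y}-e^{H_x-H_y}$ equals
$$e^{h_x}(e^{-h_y}-e^{-H_y})+e^{k_x}(e^{-k_y}-e^{-H_y})+(e^{h_x}+e^{k_x}-e^{H_x})e^{-H_y}.$$
It has rank at most three, and we add its transpose. The minimum follows by negation. For the average, $[h]+[k]-2[H]$ is a sum of two squares, each of rank at most two.

For the last claim, put $u=e^{h_x-k_x}$ and $v=e^{k_y-h_y}$. The kernel $e^{2c}-uv=e^c(e^c-u)+u(e^c-v)$ has rank at most two. Multiply it by $e^{k_x-k_y}$ and add the transpose. ∎

We call negation, addition of a constant, maximum, minimum and average the *elementary operations*. The next lemma gives one more operation, which reads a table of $r^4$ arbitrary nonnegative numbers at cost $\mathcal O(r\log r)$.

**LEMMA 3.2.** *Let $\rho:\mathbf R\to[0,\infty)$, $a,b:\mathbf R\to\{\pm1\}^\kappa$ and $\gamma:\{\pm1\}^\kappa\times\{\pm1\}^\kappa\to[0,\infty)$ be arbitrary. Then $h:=\max(-\rho,\rho-\gamma(a,b))$ satisfies*
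$$[h]\le_{\mathcal O(r\kappa)}4r\sum_{l=1}^\kappa\big([a_l\rho]+[b_l\rho]\big).$$

*Proof.* Put $T:=e^{-\gamma}\in(0,1]$. We have
$$e^{h_x}\le e^{-\rho_x}+T(a_x,b_x)e^{\rho_x},\qquad e^{-h_y}\le e^{\rho_y},\qquad T(a_y,b_y)e^{-h_y}\le e^{-\rho_y}.$$
Multiplying these by $e^{-h_y}$, $e^{-\rho_x}$, $e^{\rho_x}$ respectively and adding gives
$$e^{h_x-h_y}\le_3[\rho]+K_1+K_2,$$
where
$$K_1=e^{\rho_x-h_y}\big(T(a_x,b_x)-T(a_x,b_y)\big),\qquad K_2=e^{\rho_x-h_y}\big(T(a_x,b_y)-T(a_y,b_y)\big).$$

For $s=\pm1$, let $\chi_{l,s}(b,b')$ be $1$ if $b,b'$ first differ in position $l$ and $b_l=s$, and $0$ otherwise. Since $K_1$ vanishes when $b_x=b_y$, it is the sum of the kernels $K_1\chi_{l,s}(b_x,b_y)$. Each of these is the inner product of two vectors indexed by $b'\in\{\pm1\}^\kappa$:
$$u(x)_{b'}=e^{\rho_x}\big(T(a_x,b_x)-T(a_x,b')\big)\chi_{l,s}(b_x,b'),\qquad v(y)_{b'}=e^{-h_y}\mathbf 1\{b'=b_y,\ b'_l=-s\}.$$
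The first vector vanishes unless $(b_l)_x=s$, and the second unless $(b_l)_y=-s$. Therefore
$$\|u(x)\|\le re^{s(b_l\rho)_x},\qquad\|v(y)\|\le e^{-s(b_l\rho)_y}.$$
Lemma 2.2(c) now gives $K_1\le_{\mathcal O(r\kappa)}r\sum_l[b_l\rho]$. In the same way, the vectors
$$u(x)_{a'}=e^{\rho_x}\mathbf 1\{a'=a_x,\ a'_l=s\},\qquad v(y)_{a'}=e^{-h_y}\big(T(a',b_y)-T(a_y,b_y)\big)\chi_{l,s}(a',a_y)$$
give $K_2\le_{\mathcal O(r\kappa)}r\sum_l[a_l\rho]$.

Finally, $\rho=\max(a_1\rho,-a_1\rho)$, so $[\rho]\le_62[a_1\rho]$. Add the transposed inequality and use $2r+4\le4r$. ∎

For a bounded open interval $J$, let $\delta_J(\xi):=\operatorname{dist}(\xi,\mathbf R\setminus J)$ be its *tent*, and let $J^-,J^+$ be its open left and right halves. The *hull* of a finite family of intervals is the smallest open interval containing them. We arrange disjoint intervals in a variant of the usual interval tree.

**ALGORITHM 3.1.**

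***Input:*** *a nonempty family of at most $N$ disjoint bounded open intervals, which forms the only block of level $0$.*

***for*** *$i=0,1,\dots$ and each block of level $i$, with $\nu$ members and hull $I$,* ***do***

1. *If a member contains the midpoint of $I$, retire it at level $i$.*
2. *Split the members contained in $I^-$ into at most two nonempty blocks of consecutive intervals, each with at most $\lceil\nu/2\rceil$ members. Put these blocks in level $i+1$.*
3. *Do the same for $I^+$.*

***end***

A block with one member retires it. Hence every interval is retired at some level $i\le\log_2N=2\kappa$. The hulls of one level are disjoint, and there are at most $N$ of them.

**PROPOSITION 3.1.** *If $\delta$ is the sum of the tents of at most $N$ disjoint intervals, then*
$$[\delta/4]\le_{\mathcal O(r\kappa^3)}2^{\mathcal O(\kappa^2)}E_1.$$

*Proof.* Run Algorithm 3.1, and give the hulls of each level distinct labels in $\{\pm1\}^\kappa\times\{\pm1\}^\kappa$. Fix a level $i$. Let $(a(\xi),b(\xi))$ be the label of the hull containing $\xi$, and arbitrary if there is none. Summing over the hulls $I$ of this level, put
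$$\rho:=\sum_I\delta_I,\qquad\omega:=\sum_I(\delta_{I^-}-\delta_{I^+}),\qquad W_i:=[\omega]+\sum_l\big([a_l\rho]+[b_l\rho]\big).$$
Call $h$ *available* if $[h]\le_{\mathcal O(r\kappa)}\mathcal O(r)W_i$. The functions $0$ and $\omega$ are available, and a bounded number of elementary operations preserves availability.

Choose numbers $0\le\gamma\le\gamma'$ for each label. Two applications of Lemma 3.2 show that
$$\Lambda:=\min\big(\max(-\rho,\rho-\gamma),\,-\max(-\rho,\rho-\gamma')\big)=\max\big(-\rho,\,\min(\rho-\gamma,\gamma'-\rho)\big)$$
is available. It vanishes outside the hulls.

*Step 1: passing to the next level.* In each hull $I=(\alpha,\beta)$, choose an interval $D=(\alpha+\gamma,\alpha+\gamma')\subseteq I^-$, with $\gamma=\gamma'=0$ if $D$ is empty. The available function $\Theta:=\min(\Lambda,\omega)$ vanishes outside the hulls and equals $\delta_D$ on $D$. Moreover,
$$\Theta\le-\delta_{D'}\quad\text{on }I\setminus D \tag{1}$$
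for every open interval $D'$, possibly empty, that lies in a half of $I$ and misses $D$. Indeed, on $I^-\setminus D$ the function $-\Lambda$ is the distance to $\{\alpha\}\cup\overline D$, and on $I\setminus I^-$ we have $\omega=-\delta_{I^+}$. Intervals in the right halves are handled symmetrically, using $-\omega$.

Now choose at most four disjoint intervals $D$ in each half of each hull, with signs $\varepsilon_D$. Distribute the positive ones among eight families of the above kind, and the negative ones among eight more. Call the resulting functions $\Theta^+_k$ and $\Theta^-_k$. By (1),
$$\sum_D\varepsilon_D\delta_D=\max\big(\Theta_1^+,\dots,\Theta_8^+,\ \min(0,-\Theta_1^-,\dots,-\Theta_8^-)\big),$$
so this sum is available. Each of the $2\kappa+1$ functions that define $W_{i+1}$ is such a sum. Thus
$$W_{i+1}\le_{\mathcal O(r\kappa^2)}\lambda W_i,\qquad\text{with }\lambda=\mathcal O(r\kappa). \tag{2}$$

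*Step 2: the retired intervals.* Let $h_i$ be the sum of the tents retired at level $i$. On a hull $I=(\alpha,\beta)$ that retires $J$, put $\psi_-:=\delta_J(\alpha+\rho)$ and $\psi_+:=\delta_J(\beta-\rho)$. Put $\psi_\pm:=0$ elsewhere. Both functions have the form $\max(0,\Lambda)$.

On $I$, their difference is a $2$-Lipschitz function of $\rho$ that vanishes at $\rho=0$ and at $\rho=|I|/2$. Hence
$$|\psi_+-\psi_-|\le2\min(\rho,|I|/2-\rho)=2|\omega|.$$
Since $h_i=\psi_\pm$ on $I^\pm$, it follows that
$$h_i=\max\big(\psi_-+2\min(\omega,0),\ \psi_++2\min(-\omega,0)\big).$$
So $h_i/4$ is available.

*Step 3: conclusion.* At level $0$ there is one hull $(\alpha,\beta)$, and
$$\rho=\max(0,\min(\xi-\alpha,\beta-\xi)),\qquad\omega=\max\big(-\rho,\min(\rho,\tfrac{\alpha+\beta}2-\xi)\big).$$
Each of $[a_l\rho]$ and $[b_l\rho]$ equals $[\rho]$, and $[\xi]=E_1$. Thus $W_0\le_{\mathcal O(\kappa)}\mathcal O(\kappa)E_1$.

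The kernel $\sum_{i\le2\kappa}(\lambda^iW_0-W_i)$ is a nonnegative combination of the $2\kappa$ kernels $\lambda W_i-W_{i+1}$. By (2), its rank is $\mathcal O(r\kappa^3)$. Finally, $\delta/4=\max_ih_i/4$ gives
$$[\delta/4]\le_{\mathcal O(r\kappa^2)}\mathcal O(r)\sum_iW_i.$$
Since $\lambda^{2\kappa}=2^{\mathcal O(\kappa^2)}$, the claim follows. ∎

**PROPOSITION 3.2.** *There is a number $C=2^{\mathcal O(\kappa^2)}$, independent of $g$, such that $R\le_{\mathcal O(r\kappa^3)}CE_{16N}$.*

*Proof.* The function $h(\xi):=\max_{c_j>0}(\log c_j+j\xi)$ is within $\log(N+1)$ of $\log g(e^\xi)$. By Lemma 3.1, it suffices to bound $[h]$.

This function is convex and piecewise linear, with integer slopes in $[0,N]$. Up to an additive constant it therefore equals
$$j_0\xi-j_1\xi_++\sum_{i=1}^N(\xi-\xi_i)_+,\qquad\xi_1\le\dots\le\xi_N,$$
with integers $j_0,j_1\in[0,N]$. Here we have padded the list of breakpoints, counted with multiplicity, by $j_1$ zeros. For $\alpha\le\beta$,
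$$(\xi-\alpha)_++(\xi-\beta)_+=2\big(\xi-\tfrac{\alpha+\beta}2\big)_++\delta_{(\alpha,\beta)}(\xi).$$
Apply this identity to consecutive pairs of points, then to consecutive pairs of midpoints, and so on. We get
$$\sum_i(\xi-\xi_i)_+=N(\xi-\eta)_++\sum_{l=0}^{2\kappa-1}2^l\delta_l(\xi),$$
where $\eta\in\mathbf R$ and $\delta_l$ is the sum of the tents of at most $N/2^{l+1}$ disjoint intervals.

Apply Proposition 3.1 to these intervals dilated by $16N$, using for each $l$ the smallest admissible value of $r$. Then substitute $x^{16N},y^{16N}$ for $x,y$. This bounds each $[4N\delta_l]$ by $2^{\mathcal O(\kappa^2)}E_{16N}$, at total cost $\sum_l\mathcal O(2^{-l/4}r\kappa^3)=\mathcal O(r\kappa^3)$.

Up to a constant, $h$ is the mean of the four functions
$$4j_0\xi,\qquad-4j_1\xi_+,\qquad4N(\xi-\eta)_+,\qquad\sum_l2^{l-2\kappa}\,4N\delta_l.$$
The last one is obtained from $0$ by averaging successively with $4N\delta_0,4N\delta_1,\dots$. By binary expansion, each of the others is obtained from $0$ and $16N\xi$ by a chain of $\mathcal O(\kappa)$ elementary operations. As $[16N\xi]=E_{16N}$, Lemma 3.1 completes the proof. ∎

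## 4. From the rough bound to an exact representation

We now split exponents into small and large steps, as Paterson and Stockmeyer [14] do to evaluate polynomials. The splitting is applied twice, taking us from $N$ to $q$ and from $q$ to $r$.

We shall use the identity $Q_{2k}-4Q_k=Q_k^2$. For every power of two $\lambda\ge2$, it gives
$$\lambda^2Q_k\le_{\mathcal O(\log\lambda)}Q_{\lambda k},\qquad E_k\le_{\mathcal O(\log\lambda)}E_{\lambda k}. \tag{3}$$

**LEMMA 4.1.** *Let $w=t^s$ with $s$ a positive integer. Let $P=\sum_{|i|\le q}\gamma_iw^i$, where the coefficients depend on $x$ alone or on $y$ alone.*

*(a) If $\sum|\gamma_i|\le1$, then $P\le_{\mathcal O(r)}E_{2qs}$.*

*(b) If $\sum|\gamma_i|\le2$ and $\sum\gamma_i=\sum i\gamma_i=0$, then $\pm P\le_{\mathcal O(r)}2Q_{qs}E_{2qs}$.*

*Proof.* (a) Write $i=re_i+f_i$ with $|e_i|\le r$ and $0\le f_i<r$. The sum of squares $\frac12\sum_i|\gamma_i|(w^{re_i}-\operatorname{sgn}(\gamma_i)w^{f_i})^2$ gives the first inequality in
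$$P\le_{3r+1}\tfrac12\sum_i|\gamma_i|(w^{2re_i}+w^{2f_i})\le_{4r+1}\tfrac12\sum_i|\gamma_i|w^{2re_i}+\tfrac12E_{2rs}\le_{4r+1}E_{2qs}.$$
The other two differences are nonnegative Laurent polynomials, in $w$ and in $w^r$ respectively, with exponents in $[-2r,2r]$.

(b) Here $P=\sum\gamma_i\sigma_i(w)$. For $i\ge2$,
$$\sigma_i(w)=Q_s\sum_{k=1}^{i-1}(i-k)w^k.$$
Also $\sigma_0=\sigma_1=0$ and $\sigma_i(w)=w\,\sigma_{1-i}(1/w)$. So for $|i|\le q$, the Laurent polynomial $\sigma_i(w)/Q_s$ has exponents in $[-q,q]$ and nonnegative coefficients with sum $i(i-1)/2\le q^2$. Apply (a) to $\pm P/(2q^2Q_s)$, multiply by $2q^2Q_s$, and use (3). ∎

Define
$$\pi_j(y):=\frac{c_jy^j}{g(y)},\qquad\theta(y):=\frac1N\sum_jj\pi_j(y)\in[0,1],\qquad R_0:=1-\theta+\theta t^N.$$
The $\pi_j(y)$ form a probability vector, and $\pi_j(y)t^j=R\,\pi_j(x)$.

**PROPOSITION 4.1.** *There is an absolute power of two $r_0$ such that, for $r\ge r_0$ and $\Omega:=20E_{19N}$,*
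$$1\le_{\mathcal O(r\kappa^3)}R\,\Omega,\qquad\pm(R-R_0)\le_{\mathcal O(r\kappa^3)}\Omega Q_N.$$

*Proof.* For $0\le j\le N$, let $f$ be the remainder of $j$ modulo $q$, and put
$$G_j:=(1-f/q)\,t^{-f}+(f/q)\,t^{q-f}.$$
Its coefficients form a probability vector with mean exponent zero. Consider
$$R_1:=\sum_j\pi_j(y)t^jG_j=R\sum_j\pi_j(x)G_j.$$
The second expression and Lemma 4.1(b), with $s=1$, give
$$\pm(R-R_1)\le_{\mathcal O(r)}2RQ_qE_{2q}. \tag{4}$$
The first expression is a polynomial in $t^q$ of degree at most $q$. Its coefficients depend on $y$ alone and form a probability vector with the same mean exponent as $R_0$. Lemma 4.1 with $s=q$ gives
$$R_1\le_{\mathcal O(r)}E_{2N},\qquad\pm(R_1-R_0)\le_{\mathcal O(r)}2Q_NE_{2N}. \tag{5}$$

We first use these inequalities to remove the constant $C$ of Proposition 3.2. Put $\Gamma:=E_{8q}/4$. Pointwise, $2Q_qE_{2q}\le E_{4q}E_{2q}/8\le\Gamma$. These are Laurent polynomials of bounded degree in $t^q$, so Lemma 2.2(b), (4) and (5) yield
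$$R\le_{\mathcal O(r)}E_{2N}+R\,\Gamma.$$
Let $M=\mathcal O(\kappa^2)$ be a power of two with $2^M\ge C$. Choose $r_0$ so that $8M\le q$ whenever $r\ge r_0$.

Multiply the last display by $\sum_{k<M}\Gamma^k$, which has rank at most $2M$. For $0\le k\le M$ we have $\Gamma^k\le2^{-k-1}E_{8qM}$ pointwise, so
$$R\le_{\mathcal O(rM)}E_{2N}\sum_{k<M}\Gamma^k+R\,\Gamma^M\le_{\mathcal O(M)}(E_{2N}+2^{-M}R)\,E_{8qM}.$$
By Proposition 3.2 and (3), we conclude that
$$R\le_{\mathcal O(r\kappa^3)}(E_{2N}+E_{16N})E_N\le_{\mathcal O(1)}4E_{17N}. \tag{6}$$

Exchanging $x$ and $y$ gives the same bound for $1/R$, and the first claim follows. Combining (3)–(6) gives the second:
$$\pm(R-R_0)\le_{\mathcal O(r\kappa^3)}2(4E_{17N}+1)E_{2N}Q_N\le_{\mathcal O(1)}\Omega Q_N.\qquad∎$$

When $g$ is multiplied by a sufficiently high power of $x$, the convexity of this power absorbs the error $\Omega Q_N$. Put $F:=1600$ and $L_0:=3F+1$.

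**PROPOSITION 4.2.** *If $r\ge r_0$ and $p=x^{LN}g$ with an integer $L\ge L_0$, then $\operatorname{rk}S_p=\mathcal O(r\kappa^3+\log L)$.*

*Proof.* Put $z:=t^N$. Since $yp'(y)/p(y)=(L+\theta)N$,
$$\frac{S_p}{p(y)}=z^LR-1-(L+\theta)(z-1)+(L+\theta)\sigma_N(t). \tag{7}$$
The last term has rank $\mathcal O(\kappa)$.

The Laurent polynomial $Q_{FN}/Q_N=\sum_{|i|<F}(F-|i|)z^i$ dominates $2\Omega^2=800(z^{38}+2+z^{-38})$ coefficient by coefficient. Hence
$$2\Omega^2Q_N\le_{\mathcal O(1)}Q_{FN}. \tag{8}$$
Write $z^L=z^{L-F}Q_{FN}+V$, where $V:=2z^{L-F}-z^{L-2F}$. Proposition 4.1 and (8) give
$$2z^{L-F}\Omega Q_N\le_{\mathcal O(r\kappa^3)}Rz^{L-F}Q_{FN},$$
$$R_0V-(2z^{L-F}+z^{L-2F})\Omega Q_N\le_{\mathcal O(r\kappa^3)}RV.$$
Their sum is
$$R_0V-z^{L-2F}\Omega Q_N\le_{\mathcal O(r\kappa^3)}z^LR.$$
In view of (7), it remains to bound the rank of $(1-\theta)P_0+\theta P_1$, where
$$P_i:=z^iV-z^{L-2F}\Omega Q_N-1-(L+i)(z-1).$$
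With $k:=L+i-3F\ge1$, direct expansion gives
$$P_i=z^{L-2F}(z^iQ_{FN}-\Omega Q_N)+z^k\big(\sigma_{2F}(z)+\sigma_F(z)\big)+\sigma_k(z)+3F(z^k-1)(z-1).$$
The first parenthesis is a Laurent polynomial of bounded degree in $z$. It is nonnegative by (8), since $z^i\Omega\ge1$. For the last term we use
$$(k+1)(z^k-1)(z-1)=\sigma_{k+1}(z)+z^{k+1}\sigma_{k+1}(1/z).$$
Lemma 2.2(b) and (d) now give $\operatorname{rk}P_i=\mathcal O(\log L)$. ∎

*Proof of Theorem 2.1.* By Lemma 2.1, it suffices to show that $\operatorname{rk}S_p=\mathcal O(\log d+\ell^{1/4}\log^3\ell)$. The slack is linear in $p$, and the exponents $0$ and $1$ contribute nothing to it.

Let $N_*$ be the least power of $16$ with $N_*\ge\max(\ell,r_0^4)$. We divide the exponents $j\ge2$ into three groups.

- There are $\mathcal O(1)$ exponents below $L_0r_0^4$. Each contributes $c_jy^j\sigma_j(t)$, which has rank $\mathcal O(1)$.
- For each power of sixteen $N=r^4$ with $r_0^4\le N<N_*$, the range $[L_0N,16L_0N)$ consists of $15L_0$ intervals $[LN,(L+1)N)$. By Proposition 4.2, it contributes rank $\mathcal O(r\log^3r)$. The sum over $r$ is $\mathcal O(\ell^{1/4}\log^3\ell)$.
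- The exponents $j\ge L_0N_*$ of $p$ meet at most two intervals $[LN_*,(L+1)N_*)$. By Proposition 4.2, they contribute rank $\mathcal O(\ell^{1/4}\log^3\ell+\log d)$.

For the part $p_-$ of $p$ with negative exponents, put $p^*(x):=x\,p_-(1/x)$. This is totally positive, with exponents among at most $\ell$ consecutive integers of $[2,d+1]$. Moreover,
$$S_{p_-}(x,y)=x\,S_{p^*}(1/x,1/y).$$
The same bound therefore holds for $S_{p_-}$. ∎

## 5. Lower bounds

We use the transcendence degree argument applied to polygons by Fiorini, Rothvoss and Tiwary [9], and to semidefinite lifts by Gouveia, Robinson and Thomas [12]. Part (a) of Theorem 2.2 is a direct adaptation. Part (b) first reduces the matrix representation to a scalar one.

By quantifier elimination [4], a real number definable with parameters from a field $\mathbf K\subseteq\mathbf R$ is algebraic over $\mathbf K$. Likewise, a subset of $\mathbf R^2$ that is so definable and has empty interior lies on an algebraic curve defined over $\mathbf K$. We also use that a matrix $(\lambda_i^j)$, with distinct $\lambda_i>0$ and distinct integers $j$, has full rank, by Descartes' rule of signs.

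*Proof of Theorem 2.2(a).* The block-diagonal matrices form a space of dimension $s=\sum m_i(m_i+1)/2$. Restrict the representation to $X=xI_n$. Then $np(x)\le\tau$ holds exactly when an affine space $A_0+xA_1+\tau A_2+\mathcal L$ contains a positive semidefinite matrix.

Let $k=\dim\mathcal L$. The subspace $\mathcal L$ in echelon form, together with $A_0,A_1,A_2$ modulo $\mathcal L$, is specified by at most $(k+3)(s-k)\le(s+3)^2/4$ real numbers. The values $p(1),\dots,p(\ell)$ are algebraic over the field they generate, and hence so are the coefficients of $p$. Thus $\ell\le(s+3)^2/4$.

For total size $m$ we have $2(s+3)\le(m+2)^2$, which gives the second claim. ∎

*Proof of Theorem 2.2(b).* We may assume that the size $m$ is less than $n(n-1)/2$. We need two standard facts about $SO(n)$ for $n\ge9$ (see [10]):

- Its only irreducible real representations of dimension less than $n(n-1)/2$ are the trivial one and $\mathbf R^n$.
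- Its action on the space $\mathbf S^n_0$ of traceless symmetric matrices is absolutely irreducible.

By the first fact, we may take $\varrho(U)=(I_k\otimes U)\oplus I$ for some $k\ge0$, so that $m\ge kn$.

Choose $\lambda_1,\dots,\lambda_n>0$ algebraically independent over the field generated by the coefficients of $p$. Put $\mu_i:=p'(\lambda_i)$, $X:=\operatorname{diag}(\lambda)$ and $\tau:=f_p(X)$. Take $(X,\tau,M)\in\mathcal M$ with $M\succeq0$. After averaging over the diagonal matrices of $SO(n)$, we have
$$M=\Big(\sum_iA_i\otimes e_ie_i^T\Big)\oplus M_0,\qquad A_i\in\mathbf S^k_+.$$
Let $z_i:=(\lambda_i,A_i)$, let $\bar z$ be their mean, and let $\mathcal N$ be the span of the $z_i-\bar z$. For $z=(\alpha,A)$ and $Z\in\mathbf S^n_0$, write $z\otimes Z:=(\alpha Z,0,(A\otimes Z)\oplus0)$.

Subtracting from $(X,\tau,M)$ its average over $SO(n)$, we find that the direction space of $\mathcal M$ contains
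$$\sum_{i<n}(z_i-\bar z)\otimes(e_ie_i^T-e_ne_n^T).$$
This direction space is invariant, and by Burnside's theorem the action of $SO(n)$ spans all linear maps on $\mathbf S^n_0$. So the direction space contains $\mathcal N\otimes\mathbf S^n_0$.

Put $G:=(\bar z+\mathcal N)\cap(\mathbf R\times\mathbf S^k_+)$. Let $z_i'=(\lambda_i',A_i')$ be any points of $G$ with mean $\bar z$. By the preceding paragraph, replacing each $z_i$ by $z_i'$ gives another point of $\mathcal M$ with the same $\tau$ and a positive semidefinite last component. Hence $f_p(\operatorname{diag}(\lambda'))\le\tau$.

This forces $k\ge1$, since otherwise $G=\mathbf R$ and some $\lambda'_i$ could be negative. By convexity, it also gives $\sum\mu_i\lambda_i'\le\sum\mu_i\lambda_i$. The concave function
$$z\mapsto\sup\Big\{\frac1n\sum_i\mu_i\lambda_i':\ z_i'\in G,\ \frac1n\sum_iz_i'=z\Big\}$$
is therefore finite at $\bar z$, where the supremum is attained by the $z_i$. The point $\bar z$ is in the relative interior of $G$, because the $z_i$ affinely span $\bar z+\mathcal N$. So there is a supergradient $\varphi$ at $\bar z$. Varying one $z_i$ at a time shows that $z_i$ maximizes $\mu_i\alpha-\varphi(\alpha,A)$ over $(\alpha,A)\in G$.

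Let $\Sigma$ be the set of pairs $(\lambda,\mu)$ such that $\mu\alpha-\varphi(\alpha,A)$ has a maximizer on $G$ with $\alpha=\lambda$. Any two of its points satisfy $(\lambda-\lambda')(\mu-\mu')\ge0$, so $\Sigma$ has empty interior. It is definable from $\bar z$, $\mathcal N$ and $\varphi$. These are specified by at most $s^2+2s$ real numbers, where $s:=1+k(k+1)/2$. All the pairs $(\lambda_i,\mu_i)$ thus lie on a curve defined over the field generated by these numbers, and
$$\operatorname{trdeg}_{\mathbf Q}\mathbf Q(\lambda_1,\mu_1,\dots,\lambda_n,\mu_n)\le n+s^2+2s.$$

On the other hand, the $\mu_i=\sum_jj\lambda_i^{j-1}c_j$ are linear forms in the $c_j$ over $\mathbf Q(\lambda_1,\dots,\lambda_n)$, and at least $\min(n,\ell-1)$ of them are linearly independent. The same transcendence degree is therefore at least $n+\min(n,\ell-1)$. We obtain
$$\min(n,\ell)\le(s+1)^2\le9k^4,$$
and so $m\ge kn\ge\frac12n\min(n,\ell)^{1/4}$. ∎
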